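# Density Evolution Is an Exact Lower Bound for Regular LDPC Codes of Degree at Least Three below the Erasure Threshold with Large Iteration Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $(l,r)$-regular low-density parity-check (LDPC) codes with $l,r\ge3$ on the binary erasure channel (BEC) under $t$ iterations of belief propagation (BP). The coefficient of $1/n$ in the ensemble bit error probability can be negative, so finite codes sometimes beat density evolution. We prove that, below the BP threshold, no regular code of any block length does so once $t$ exceeds a constant depending only on the degrees and the erasure probability. Equality holds exactly when the girth exceeds $4t$. For sufficiently small erasure probability this is true for every $t\ge1$. The threshold cannot be replaced by a larger value: for each erasure probability from the threshold up to, but excluding, one, some regular code beats density evolution for all large $t$.

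## I. Introduction

Fix $l,r\ge3$. We consider $(l,r)$-regular LDPC codes [2] over the BEC with erasure probability $\epsilon$, decoded by $t$ parallel iterations of BP. Write $\mathrm{P_b}(G,\epsilon,t)$ for the bit error probability of a Tanner graph $G$, and $\mathrm{P_b}(n,\epsilon,t)$ for its average over the standard ensemble of block length $n$. Density evolution [3] gives the limit $\mathrm{P_b}(\infty,\epsilon,t)$ and the threshold $\epsilon_{\rm BP}$.

Mori, Kasai, Shibuya and Sakaniwa [1] computed the coefficient $\alpha$ in
$$\mathrm{P_b}(n,\epsilon,t)=\mathrm{P_b}(\infty,\epsilon,t)+\alpha(\epsilon,t)/n+o(1/n).$$
Later work treats irregular and expurgated ensembles [4] and the limit $t\to\infty$ [5]. The calculations in [1] show that $\alpha$ takes both signs below the threshold. Hence cycles are sometimes useful, and one may ask how far the finite-length correction can be improved by choosing the graph. Graphs of girth greater than $4t$ make it zero. Can a better choice make it negative?

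The known results do not decide this. The expansions in [1], [4], [5] concern averages with $t$ fixed before $n\to\infty$. Lentmaier et al. [6] give doubly exponential upper bounds for cycle-free neighborhoods. Peng et al. [7] bound ensemble averages from below by counting the channel outputs which reach a bit, without reaching the density evolution value. In the other direction, spatial coupling [8] shows that structured graphs can do far better than density evolution predicts for the uncoupled ensemble.

Our main result is the following.

*For $l,r\ge3$ and $0<\epsilon<1$, the identity*
$$\min_G\mathrm{P_b}(G,\epsilon,t)=\mathrm{P_b}(\infty,\epsilon,t)$$
*holds for all sufficiently large $t$ if and only if $\epsilon<\epsilon_{\rm BP}$. The minimum is over all $(l,r)$-regular Tanner graphs of all block lengths.*

A cycle makes erasures of messages positively correlated. This raises the erasure probability at a variable node and lowers it at a check node, so correlation inequalities alone give no sign. The proof compares the two effects for all cycle lengths, with no assumption of girth, expansion or randomness. To our knowledge, this is the first lower bound for arbitrary regular graphs which attains the density evolution value.

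## II. Main result

Put $d=l-1$ and $q=r-1$. Tanner graphs are finite and may have multiple edges, as in [1]. A cycle has *size* $k$ if it has $k$ variable nodes, that is, length $2k$. A double edge is a cycle of size one.

**Proposition 1 (Density evolution [3], [11]).** *Let $P(0)=1$ and*
$$Q(s)=\epsilon P(s-1)^d,\qquad P(s)=1-(1-Q(s))^q .$$
*Then $\mathrm{P_b}(\infty,\epsilon,t)=\epsilon P(t)^l$. The sequence $P(s)$ decreases to the largest fixed point of $F(y)=1-(1-\epsilon y^d)^q$ in $[0,1]$. This fixed point is positive if and only if $\epsilon\ge\epsilon_{\rm BP}$, and $0<\epsilon_{\rm BP}<1$.*

Let $N_t(G)$ be the number of variable nodes lying on cycles of length at most $4t$.

**Theorem 1 (The lower bound below the threshold).** *Let $l,r\ge3$ and $0<\epsilon_1<\epsilon_{\rm BP}$. There are $t_0$ and $C_0$, depending only on $l,r,\epsilon_1$, such that*
$$\mathrm{P_b}(G,\epsilon,t)\ \ge\ \Bigl(1+e^{-C_0t}\,\frac{N_t(G)}n\Bigr)\mathrm{P_b}(\infty,\epsilon,t)\tag{1}$$
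*for all $0<\epsilon\le\epsilon_1$, all $t\ge t_0$ and every $(l,r)$-regular graph $G$ with $n$ variable nodes. If $\epsilon_1$ is sufficiently small, one can take $t_0=1$.*

Graphs of girth greater than $4t$ exist [2] and attain $\mathrm{P_b}(\infty,\epsilon,t)$. In the range of Theorem 1 they are therefore exactly the optimal graphs. In particular, no rule for discarding graphs from the ensemble can make the correction negative there.

**Corollary 1 (The sign of the coefficient of $n^{-1}$).** *In the range of Theorem 1, $\mathrm{P_b}(n,\epsilon,t)>\mathrm{P_b}(\infty,\epsilon,t)$ for every block length $n$, and $\alpha(\epsilon,t)>0$.*

*Proof.* Two given edges of a variable node reach the same check node with probability $q/(nl-1)$. Hence $\mathbb E N_t\ge q/l$. Average (1) over the ensemble. ∎

**Theorem 2 (Graphs which beat density evolution).** *Let $l,r\ge3$.*

*(a) For every $\epsilon\in[\epsilon_{\rm BP},1)$, some $(l,r)$-regular graph $G$ satisfies $\mathrm{P_b}(G,\epsilon,t)<\mathrm{P_b}(\infty,\epsilon,t)$ for all large $t$.*

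*(b) As $\epsilon_1\uparrow\epsilon_{\rm BP}$, any $t_0$ in Theorem 1 is $\Omega((\epsilon_{\rm BP}-\epsilon_1)^{-1/2})$.*

For the $(3,6)$-regular ensemble, [1] reports that $\alpha(0.425,t)$ is negative up to $t=39$, positive from $40$ to $52$, and too small to measure at $53$. Corollary 1 shows that it is positive for all large $t$.

## III. Proof of Theorem 1

In this section, constants depend only on $l,r,\epsilon_1$, and $C$ may change from line to line. Until the last paragraph, $t$ is large in terms of these constants. Put $p=\epsilon P(t)^l$.

An edge $e$ has a variable end $v(e)$ and a check end $c(e)$. The set of edges at a node $u$ is $\partial u$. Let $Z_v$ be the event that the channel erases $v$, and let $Y_e(0)$ be the sure event. The erasure events of the two messages on $e$ and of the bit $v$ are
$$X_e(s)=Z_{v(e)}\cap\bigcap_{f\in\partial v(e)\setminus e}Y_f(s-1),\qquad Y_e(s)=\bigcup_{f\in\partial c(e)\setminus e}X_f(s),$$
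$$B_v(s)=Z_v\cap\bigcap_{e\in\partial v}Y_e(s).$$
These events shrink with $s$ and are increasing in the erasure pattern. We use two facts repeatedly.

- *Harris' inequality* [9]: under a product measure, the probability of an intersection of increasing events is at least the product of their probabilities.
- If two different non-backtracking walks have the same endpoints and total length at most $2k$, their union contains a cycle of size at most $k$.

### A. Comparison with the tree

**Lemma 1.** *There is $a=a(\epsilon)$ such that $\max\{1,\log(1/\epsilon)\}\le Ca$ and $|\log(1/P(s))-ad^s|\le Ca$ for all $s\ge0$.*

*Proof.* Put $L=\log(1/\epsilon)$. Since $Q(s)\le P(s)\le qQ(s)$,
$$\log(1/P(s))-d\log(1/P(s-1))\in[L-\log q,\ L].$$
Thus $a=\lim_s d^{-s}\log(1/P(s))$ exists, $a\ge(L-\log q)/(d-1)$, and
$$|\log(1/P(s))-ad^s|\le\max\{L,\log q\}.$$
Since $P(s)\to0$ at $\epsilon_1$, this forces $a(\epsilon_1)>0$. Monotonicity in $\epsilon$ gives $a\ge a(\epsilon_1)$, and both claims follow. ∎

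We also need to condition on one erasure. Let $\Pr'$ be either $\Pr$ or $\Pr(\cdot\mid Z_z)$ for one variable node $z$. Define $\tilde y_e(0)=1$ and
$$\tilde x_e(s)={\Pr}'(Z_{v(e)})\prod_{f\in\partial v(e)\setminus e}\tilde y_f(s-1),\qquad \tilde y_e(s)=1-\prod_{f\in\partial c(e)\setminus e}(1-\tilde x_f(s)).$$
Without conditioning, $\tilde y_e(s)=P(s)$. Set $P(i)=1$ for $i<0$. A *ball* is the subgraph induced by the nodes within a given graph distance of its center.

**Lemma 2.** *Suppose that the ball of radius $2s$ around $v(e)$ has no cycle of size less than $k$. Then*
$${\Pr}'(Y_e(s))\ge e^{-\Delta(s,k)}\tilde y_e(s),\qquad \Delta(s,k)=q\sum_{j=1}^sd^{s-j}P(k-j-1).$$

*Proof.* We use induction on $s$, the case $s=0$ being trivial. For $f\in\partial c(e)\setminus e$ put $x_f=\Pr'(X_f(s))$. Harris' inequality and the induction hypothesis give $x_f\ge e^{-d\Delta(s-1,k)}\tilde x_f(s)$. Put $\Phi(x)=1-\prod_f(1-x_f)$ and $\omega=P(k-s-1)$. We claim that
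$${\Pr}'(Y_e(s))\ge e^{-q\omega}\Phi(x).\tag{2}$$

The event $X_f(j)$ depends only on the endpoints of non-backtracking walks from $c(e)$ which begin with $f$ and have length at most $2j-1$. If $2s\le k$, the events $X_f(s)$ are therefore independent, and (2) holds.

Otherwise put $j=k-s<s$ and suppose first that $j\ge1$. For $f'\ne f$, the event $X_{f'}(j)$ contains $X_{f'}(s)$ and is independent of $X_f(s)$. Its own walks have distinct endpoints, so $\Pr'(X_{f'}(j))\le Q(j)/\epsilon\le\omega$. Hence
$${\Pr}'(X_f(s)\cap X_{f'}(s))\le\omega x_f.$$
This also holds for $j\le0$, where $\omega=1$. The second moment inequality now gives $\Pr'(Y_e(s))\ge\sum_fx_f/(1+q\omega)$, which proves (2).

Finally, $\Phi(\lambda x)\ge\lambda\Phi(x)$ for $0\le\lambda\le1$ by concavity in $\lambda$, and $\Delta(s,k)=d\Delta(s-1,k)+q\omega$. ∎

By Lemma 1, $\sum_{i\in\mathbb Z}d^iP(i)\le C$, so $\Delta(s,k)\le Cd^{s-k}$. Define
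$$h_e(s)=\frac{-\log\Pr(Y_e(s))}{ad^s}.$$
Under the hypothesis of Lemma 2,
$$h_e(s)\le1+C_1d^{-s}+C_1d^{-k}.\tag{3}$$
The hypothesis is empty for $k=1$, so always $h_e(s)\le1+2C_1$.

### B. Cycles of medium size

Call $v$ *heavy* if $\Pr(B_v(t))\ge e^{t^3}p$. Let $g(v)$ be the least size of a cycle in the ball of radius $2t$ around $v$, with $g(v)=\infty$ if there is none. Put $\eta_k=d^{-k/2}/(2l)$.

**Lemma 3.** *Let a cycle of size $k\le3t/2$ have variable nodes $v_i$, $-k/2<i\le k/2$, in cyclic order. Suppose that every edge $f$ at $v_i$ outside the cycle satisfies*
$$h_f(s)\le1+\eta_k+C_1d^{-s}\quad\text{for }s=t-|i|.$$
*Then $v_0$ is heavy.*

*Proof.* Suppose that all $v_i$ are erased and that $Y_f(t-|i|)$ occurs for all these edges. Then $B_{v_i}(s)$ occurs whenever $0\le s\le t-|i|$. Indeed, by induction on $s$, each cycle neighbor $v_j$ of $v_i$ satisfies $B_{v_j}(s-1)$, since $|j|\le|i|+1$. This erases both cycle messages into $v_i$ at iteration $s$.

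Each $v_i$ has $d-1$ edges outside the cycle. We have $(d-1)\sum_{i\in\mathbb Z}d^{-|i|}=l$, and the terms $i>k/2$ contribute at least $d^{-k/2}$. Harris' inequality therefore gives
$$-\log\Pr(B_{v_0}(t))\le Cta+ad^t(1+\eta_k)(l-d^{-k/2})\le Cta+ad^t\bigl(l-\tfrac12d^{-k/2}\bigr).$$
Also $-\log p\ge a(ld^t-C)$. Hence $\log(\Pr(B_{v_0}(t))/p)\ge a(\frac12d^{t/4}-Ct)\ge t^3$. ∎

Fix a constant $K$ such that $C_1d^{-k}\le\eta_k/4$ for all $k\ge K$. The ball of radius $2(t-|i|)$ around $v_i$ lies in the ball of radius $2t$ around $v_0$. Thus (3) and Lemma 3 give:
$$\text{if }K\le g(v)\le3t/2\text{ and }v\text{ lies on a cycle of size }g(v),\text{ then }v\text{ is heavy.}\tag{4}$$

### C. Cycles of small size

For cycles of bounded size, the error in (3) may exceed the gain in Lemma 3. We show that this error dissipates near most such cycles. The use of Euclidean norms below adapts the classical argument for products of projections [10].

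**Lemma 4.** *Let $S$ be the set of variable nodes on cycles of size less than $K$. At least half of the nodes in $S$ are heavy.*

*Proof.* **Step 1: a linear inequality.** Start with the list containing one edge $e$. In one step, replace each entry $e'$, independently, as follows: choose $f\in\partial c(e')\setminus e'$ uniformly and list the $d$ edges of $\partial v(f)\setminus f$. After $K$ steps the list has $d^K$ entries, and at most $d^K$ variable nodes have been visited.

If all visited nodes are erased and $Y_f(s)$ occurs for every final entry $f$, then $Y_e(s+K)$ occurs. Define the matrix
$$T(e,f)=d^{-K}\Pr(f\text{ appears in the final list}).$$
Apply Harris' inequality, counting repeated entries once, and average the logarithm over the choices. This gives, coordinatewise,
$$h(s+K)\le Th(s)+C_2d^{-s}.\tag{5}$$

Let $M_{\rm v}$ and $M_{\rm c}$ be the matrices which average a function on edges over the other edges at the same variable node and check node, respectively. They are symmetric and doubly stochastic. The expected multiplicity of $f$ in the list is $d^K(M_{\rm c}M_{\rm v})^K(e,f)$. Thus $0\le T\le(M_{\rm c}M_{\rm v})^K$ entrywise, and $T$ is a contraction in the Euclidean norm.

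Let $v\in S$ lie on a cycle of size $k<K$. Take an edge $f\in\partial v$ outside the cycle and an edge $e_v\in\partial c(f)\setminus f$. Starting from $e_v$, the first step may choose $f$, which lists both cycle edges at $v$. These two entries may then go around the cycle in opposite directions, so that after $k$ more steps both produce $f$. Two equal entries have equal descendants if they make the same choices. So the final list has a repeated entry with probability at least $q^{-2K}$, and
$$\sum_{f'}T(e_v,f')\le1-\kappa,\qquad\kappa=d^{-K}q^{-2K}.\tag{6}$$

**Step 2: an upper bound on $h$.** Put $\eta=\eta_K$, and fix $s_0$ with $(C_1+2C_2)d^{-s_0}\le\eta/4$. Let $\phi_0(e)=2C_1$ if $v(e)$ is within distance $2(s_0+K)$ of $S$, and $\phi_0(e)=0$ otherwise. Put $\phi_j=T^j\phi_0$. Then $\|\phi_0\|^2\le C|S|$. By (3) and (5),
$$h(s+jK)\le1+\eta/2+\phi_j\qquad(s_0\le s<s_0+K,\ j\ge0).\tag{7}$$

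**Step 3: dissipation.** The eigenvalues of $M_{\rm v}$ and $M_{\rm c}$ belong to $\{1,-1/d,-1/q\}$. Since $d,q\ge2$, consecutive vectors $\psi,\psi'$ in the sequence
$$\phi_j,\ \ M_{\rm v}\phi_j,\ \ M_{\rm c}M_{\rm v}\phi_j,\ \ \dots,\ \ (M_{\rm c}M_{\rm v})^K\phi_j,\ \ \phi_{j+1}$$
satisfy $\|\psi-\psi'\|^2\le3(\|\psi\|^2-\|\psi'\|^2)$. For the last pair this follows from $0\le\psi'\le\psi$. With $D_j=\|\phi_j\|^2-\|\phi_{j+1}\|^2$, summation and the triangle inequality give
$$\|\phi_j-M_{\rm v}\phi_j\|^2+\|\phi_j-M_{\rm c}\phi_j\|^2+\|\phi_j-\phi_{j+1}\|^2\le CD_j.\tag{8}$$
The last term on the left is nonincreasing in $j$, because $T$ is a contraction. Since $\sum_jD_j\le C|S|$, that term is at most $C|S|/j$. Consequently,
$$D_j\le2\|\phi_0\|\,\|\phi_j-\phi_{j+1}\|\le C|S|/\sqrt j.$$

The first two terms of (8) bound, up to a constant, the sum of $(\phi_j(e)-\phi_j(e'))^2$ over all pairs of edges sharing a node. For $v\in S$, let $E_v$ be the set of edges whose variable end is within distance $2K$ of $v$, and let $m_j(v)=\max_{E_v}\phi_j$. The set $E_v$ contains $e_v$ and the support of row $e_v$ of $T$. By (6),
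$$\kappa\,m_j(v)\le\bigl(m_j(v)-\phi_j(e_v)\bigr)+\bigl(\phi_j(e_v)-\phi_{j+1}(e_v)\bigr).$$
Each $E_v$ is connected and has bounded size, and each edge lies in boundedly many of these sets. Squaring and summing gives
$$\sum_{v\in S}m_j(v)^2\le CD_j\le C|S|/\sqrt j.$$

The iterations in $[t-K,t]$ correspond to at most two values of $j$ in (7), both at least $t/(2K)$. For large $t$, at least half of the nodes $v\in S$ have $m_j(v)\le\eta/2$ for both values. For such $v$, we have $h_f(s)\le1+\eta$ for all $f\in E_v$ and $t-K\le s\le t$. Since $\eta\le\eta_k$ for $k<K$, Lemma 3 shows that $v$ is heavy. ∎

### D. Cycles of large size

**Lemma 5.** *If $g(v)>3t/2$, then $\Pr(B_v(t))\ge(1-le^{-t^2})p$. If in addition $v$ lies on a cycle of size at most $2t$, then $\Pr(B_v(t))\ge(1+e^{-C_3t})p$.*

*Proof.* Lemma 2 applies to every $e\in\partial v$ with $s=t$ and $k=\lceil3t/2\rceil$. By Lemma 1,
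$$\Delta:=\Delta(t,k)\le q\,t\,d^tP(k-t-1)\le e^{-t^2}.$$
Harris' inequality gives the first claim.

For the second, let $e_1,e_2$ be the cycle edges at $v$. Choose a variable node $z\ne v$ on the cycle such that both arcs from $v$ to $z$ have length at most $2t$. Condition on $Z_z$. Then $\tilde x\ge Q$ and $\tilde y\ge P$ everywhere. At $z$ we have $\tilde x\ge(1+\xi_0)Q$, where $\xi_0=(1-\epsilon)/\epsilon$.

Follow this relative excess along either arc. A variable node preserves it. A check node multiplies it by at least
$$(1-Q(s))^{q-1}Q(s)/P(s)\ \ge\ \vartheta:=(1-\epsilon_1)^{q-1}/q .$$
Thus $\tilde y_{e_i}(t)\ge(1+\xi)P(t)$ for $i=1,2$, where $\xi=\vartheta^t\xi_0$.

Let $U_i$ be the conditional probability of $Y_{e_i}(t)$ given the channel state of $z$, divided by $e^{-\Delta}P(t)$. Let $m_i$ be its mean and $u_i$ its value on $Z_z$. Lemma 2 gives $m_i\ge1$ and $u_i\ge1+\xi$, and monotonicity gives $u_i\ge m_i$. The variables $U_i$ are functions of one Bernoulli variable, so
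$$\mathbb E[U_1U_2]=m_1m_2+\frac{(u_1-m_1)(u_2-m_2)}{\xi_0}\ \ge\ 1+\frac{\vartheta^{2t}\xi_0}4 .$$
For the inequality, use the first term if some $m_i\ge1+\xi/2$. Otherwise both differences in the second term are at least $\xi/2$.

Apply Harris' inequality to $Y_{e_1}(t)\cap Y_{e_2}(t)$ conditionally on the state of $z$, and then to the remaining factors of $B_v(t)$. We obtain
$$\Pr(B_v(t))\ge p\,e^{-l\Delta}\bigl(1+\vartheta^{2t}(1-\epsilon_1)/4\bigr).$$
Since $\Delta\le e^{-t^2}$, the claim follows. ∎

### E. Summation over the bits

Let $\mathcal A=\{v:g(v)\le3t/2\}$, and let $\mathcal H$ be the set of heavy nodes in $\mathcal A$.

From $v\in\mathcal A$, move to a variable node on a cycle of size $g(v)$ in the ball of radius $2t$ around $v$. This does not increase $g$. Repeat until $g$ stops decreasing. Within distance $3t^2$ we reach a node $v'$ lying on a cycle of size $g(v')$. By (4), it belongs to $\mathcal H\cup S$. Lemma 4 gives $|S|\le2|\mathcal H|$, so $|\mathcal A|\le e^{Ct^2}|\mathcal H|$.

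Put $\delta_v=\Pr(B_v(t))/p-1$. For large $t$,
$$\sum_{v\in\mathcal A}\delta_v\ge e^{t^3}|\mathcal H|-|\mathcal A|\ge|\mathcal A|.$$

Let $\mathcal N$ be the set counted by $N_t(G)$. By Lemma 5, $\delta_v\ge e^{-C_3t}$ on $\mathcal N\setminus\mathcal A$, and $\delta_v\ge-le^{-t^2}$ everywhere outside $\mathcal A$. A node at distance more than $2t$ from $\mathcal N$ has a cycle-free computation graph and $\delta_v=0$. So at most $e^{Ct}|\mathcal N|$ nodes have $\delta_v\neq0$. Altogether,
$$\sum_v\delta_v\ge\bigl(e^{-C_3t}-le^{Ct-t^2}\bigr)|\mathcal N|\ge\tfrac12e^{-C_3t}|\mathcal N|.$$
This proves (1).

For the last assertion, take the $t_0$ belonging to $\epsilon_{\rm BP}/2$ and consider the finitely many $t$ with $1\le t<t_0$. Put $m=1+l(1+d+\dots+d^{t-1})$. Then $p\le(q\epsilon)^m$.

Run the list procedure of Lemma 4 for $t$ steps from all edges at $v$. It visits $m$ variable nodes, counting $v$ and multiplicities, and their erasure implies $B_v(t)$. If $v\in\mathcal N$, the choices can follow the cycle in both directions, so that some node is repeated. Hence $\Pr(B_v(t))\ge\epsilon^{m-1}$. Using $\delta_v\ge-1$ elsewhere,
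$$\sum_v\delta_v\ge\bigl(q^{-m}\epsilon^{-1}-e^{Ct}\bigr)|\mathcal N|\ge|\mathcal N|$$
for all sufficiently small $\epsilon$. ∎

## IV. Proof of Theorem 2

We plant a small density of disjoint cycles and treat each as a single node, as is usual for random graphs with clustering [12]. We use the equivalence of BP and peeling on the BEC [11].

### A. The ensemble

Plant disjoint cycles of size $k\ge2$ and match all remaining sockets uniformly. Let $\delta$ be the number of planted variable nodes divided by the number of matching edges. A fraction $l\delta/(1+2\delta)$ of the variable nodes is planted.

Pass messages along the matching edges, running peeling to completion inside each cycle in every round. An outgoing message does not use the incoming message on its own edge. A bit recovered after a fixed number of rounds is recovered by BP after a fixed number of iterations. The graph with contracted cycles is locally a tree as $n\to\infty$, so density evolution applies to this decoder.

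Let $x$ and $y$ be the erasure probabilities of messages entering check sockets and variable sockets, respectively. Put
$$u=\epsilon y^{d-1},\qquad w=(1-x)^{q-1},\qquad\theta=uw.$$
Call a planted variable node a *stop* if the channel or an external message reveals it, which has probability $1-u$. Call a planted check node a stop if one of its external inputs is erased, which has probability $1-w$.

Delete a variable node from a planted cycle. It receives nothing from the remaining path exactly when the path has no stop, or its first and last stops are check nodes. This has probability
$$J=(1-w)^2\sum_{i=0}^{k-2}(i+1)\theta^i+k(1-w)\theta^{k-1}+w\theta^{k-1}.$$
If we delete a check node instead, both of its cycle neighbors are recovered exactly when the first and last stops exist and are variable nodes. This has probability
$$J'=(1-u)^2\sum_{i=0}^{k-2}(i+1)\theta^i+k(1-u)\theta^{k-1}.$$

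Put $\Gamma=J-y^2$ and $\Gamma'=J'-(1-x)^2$. The recursion is monotone and converges from $(1,1)$ to a solution $(x_\delta,y_\delta)$ of
$$x=\epsilon y^d+\delta(d-1)\epsilon y^{d-2}\Gamma,\qquad y=1-(1-x)^q-\delta(q-1)(1-x)^{q-2}\Gamma'.\tag{9}$$
The limiting bit error probability is
$$b_\delta=\epsilon y^l+\frac{l\delta}{1+2\delta}\,u\Gamma,\tag{10}$$
evaluated at that solution.

### B. The effect of long cycles

From now on, $y=\lim_sP(s)\in(0,1)$ and $x=\epsilon y^d$, and $u,w,\theta,\Gamma,\Gamma'$ are evaluated at this point. Put $\nu=\epsilon y^l$. Then
$$u=x/y,\qquad1-y=w(1-x),\qquad1-w=y(1-\theta),\qquad1-u=(1-x)(1-\theta).$$
With $\sigma=k\theta^{k-1}(1-\theta)$, summing the series gives
$$\Gamma=\sigma y(1-y)+\theta^k(1/u-y^2),\qquad\Gamma'=\sigma x(1-x)-\theta^k(1-x)^2.$$
In particular $\Gamma>0$. Define
$$W=(1-q\theta)\frac\Gamma y-(q-1)\frac{w\Gamma'}{1-x}.$$
As $k\to\infty$ we have $\theta^k=o(\sigma)$, so
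$$\frac W\sigma\to(1-q\theta)(1-y)-(q-1)wx=w\Bigl(1-\frac{qx}y\Bigr)<0.$$
The last inequality holds because $y=1-(1-x)^q<qx$. Fix $k$ with $W<0$.

Suppose that $b_\delta\ge\nu$ along a sequence of rational $\delta\downarrow0$. By (9), every limit point of $y_\delta$ is a fixed point of $F$. By (10), it is at least $y$. Hence $(x_\delta,y_\delta)\to(x,y)$. Eliminating $x_\delta$ from (9) gives
$$y_\delta-F(y_\delta)=\delta\Bigl(q(d-1)\theta\frac\Gamma y-(q-1)\frac{w\Gamma'}{1-x}+o(1)\Bigr).\tag{11}$$

Since $y$ is the largest fixed point and $F(1)<1$, we have $F(y')\le y'$ for $y'\in[y,1]$. In particular $F'(y)=dq\theta\le1$. If $y_\delta\ge y$, the left side of (11) is nonnegative. If $y_\delta<y$, then (10) and $b_\delta\ge\nu$ give $y-y_\delta\le\delta(\Gamma/y+o(1))$. In both cases,
$$y_\delta-F(y_\delta)\ge-\delta\bigl((1-dq\theta)\Gamma/y+o(1)\bigr).$$
Together with (11), this gives $W\ge0$, a contradiction.

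Thus $b_\delta<\nu$ for some rational $\delta>0$. Taking enough rounds and then $n$ large, we find a graph $G$ and an iteration number $t_1$ with $\mathrm{P_b}(G,\epsilon,t_1)<\nu$. For all $t\ge t_1$,
$$\mathrm{P_b}(G,\epsilon,t)\le\mathrm{P_b}(G,\epsilon,t_1)<\nu\le\mathrm{P_b}(\infty,\epsilon,t).$$
This proves (a).

### C. The necessary iteration number

Take $G,t_1,y,\nu$ as above for $\epsilon_{\rm BP}$, and let $\epsilon=\epsilon_{\rm BP}-\mu$. At the threshold, the graph of $F$ lies below the diagonal and touches it at the interior point $y$. Hence at $\epsilon$,
$$F(y')\ge y'-C(y'-y)^2-C\mu\qquad(0\le y'\le1),$$
where $C$ depends only on $l,r$.

So $z_s=\max\{y-P(s),0\}$ satisfies $z_0=0$ and $z_{s+1}\le z_s+Cz_s^2+C\mu$. By induction, $z_s\le2C\mu s\le\sqrt\mu$ for $s\le1/(2C\sqrt\mu)$. For small $\mu$ and $t_1\le t\le1/(2C\sqrt\mu)$, it follows that
$$\mathrm{P_b}(\infty,\epsilon,t)\ge\nu-O(\sqrt\mu)>\mathrm{P_b}(G,\epsilon_{\rm BP},t_1)\ge\mathrm{P_b}(G,\epsilon,t).$$
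This proves (b). ∎

## V. Outlook

The best $t_0$ in Theorem 1 is not determined. Theorem 2 gives a lower bound, but the constants in Lemma 4 are far too large for numerical use. We do not know whether $t_0$ can be polynomial in $1/(\epsilon_{\rm BP}-\epsilon_1)$.

The case $l=2$ is not covered. Density evolution then decays only exponentially, and Lemmas 3 and 5 need doubly exponential decay. For other binary memoryless symmetric channels, a substitute for the monotonicity of erasure events would be required.
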